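\documentclass[twocolumn]{autart}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{hyperref}
\usepackage[authoryear]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\newcommand{\Sn}{\mathbb{S}^n}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\gd}{\mathbf{d}}

\begin{document}

\begin{frontmatter}

\title{Constrained Stabilization with Overlapping Cones on High-Dimensional Spheres: A Sharp Volume Threshold for Typical Start--Target Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{keyword}
Constrained control; unit $n-$sphere; overlapping conic constraints; obstacle avoidance; concentration of measure.
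\end{keyword}

\begin{abstract}
We study the stabilization of fully actuated driftless systems on the $n-$sphere under any finite number of arbitrarily overlapping conic constraints with half-angles at least $\theta$. A closed-form diffeomorphism turns any smooth unconstrained stabilizer into a smooth and safe static feedback. Fix $\theta$ and $\varepsilon\in(0,1)$, and let $\alpha=\min\{1/2,\tan^2\theta\}$. If the free space fills at least the fraction $n^{-(1-\varepsilon)\alpha}$ of the sphere, one such feedback, with a randomly drawn waypoint, fails on an expected fraction of the free start--target pairs that is polynomially small in $n$. The bound is independent of the number and the placement of the cones. The exponent $\alpha$ is sharp: for large $n$, there are free spaces of relative volume at least $n^{-(1+\varepsilon)\alpha}$ in which half of the pairs are joined by no safe path.
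\end{abstract}
\end{frontmatter}

\section{Introduction}
Pointing directions and quaternions are unit vectors, and so are states with many more components, such as the weights of an antenna array at fixed power or a normalized feature vector. A basic safety requirement for such a state is to limit its correlation with some given directions, which forbids a cone around each of them. \cite{BD} solved the resulting stabilization problem on the $n-$sphere for cones with pairwise disjoint closures. They showed that the stereographic projection sends the free space to a Euclidean sphere world, where the navigation functions of \cite{KR} apply. Disjointness becomes very restrictive as $n$ grows, since disjoint cones with a common fixed half-angle cover only an exponentially small part of the sphere \citep{Rankin}.

Once the cones overlap, however, the free space can be a maze, or disconnected, and there may be no sphere world to map it to. The available transformations need further structure: tree-like unions of star-shaped obstacles \citep{RK}, obstacles that can be collapsed to points \citep{Loizou}, or a planar workspace \citep{Fan}. On the $n-$sphere, \cite{ST} allow star-shaped zones, which include some unions of cones but not arbitrary ones. Control barrier functions on manifolds \citep{Wu} enforce safety, but give no estimate of the set of states that reach the target. In high dimension, the connectivity of the free space has been studied for {\it random} obstacles. \cite{CM} determined the order of the density at which the space between random balls stops percolating, and \cite{Annesi} described the free space of random cones by methods of statistical physics. We know of no comparable result that holds for every placement of the cones, even for the mere existence of a safe path.

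In this work we allow any finite family of cones with half-angles at least $\theta$. First, we construct in every dimension a closed-form change of coordinates that shrinks the forbidden region into the intersection of the sphere with a single convex polytope. It converts any smooth unconstrained stabilizer into a smooth and safe static feedback (Theorem~\ref{thm:transfer}). Second, we identify the critical free volume in high dimension: it is $n^{-\alpha}$, with $\alpha=\min\{1/2,\tan^2\theta\}$. If the free volume exceeds this value by a fixed power of $n$, then one connected component contains almost all of it. Moreover, our feedback, routed through a random waypoint, then succeeds for all but a vanishing fraction of the start--target pairs. Its speed, path length and convergence rate on these pairs obey bounds that depend neither on $n$ nor on the number of cones (Theorem~\ref{thm:main}). Below the critical volume by a fixed power of $n$, there are families for which every controller fails on half of the pairs (Theorem~\ref{thm:sharp}). When the free volume is bounded below, the critical half-angle is of order $1/\sqrt{\ln n}$.

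Several ideas are borrowed. The change of coordinates is a smooth counterpart, built from a Legendre map \citep{Rock}, of the duality between a union of balls and its dual complex \citep{Edel}. The key estimate, Lemma~\ref{lem:regular}, is inspired by the simplicial dissection behind the covering bound of \cite{CFR}. It decomposes a Gaussian vector along the faces of a polyhedron, as in \citep{MT}, and compares the pieces with independent exponential variables, in the spirit of \citep{BH}. Lemma~\ref{lem:path} combines an argument of \cite{OV} with the rotation method of Maurey and Pisier \citep{Pisier}.

{\bf Notation}: We write $d=n+1$ and $\ell=\ln d$. The unit sphere $\Sn\subset\RR^d$ carries the geodesic distance $\gd$ and the uniform probability measure $\sigma$. The standard Gaussian measure on $\RR^d$ is $\gamma$. The Euclidean norm is $\|\cdot\|$, the identity matrix is $I$, and $P_x=I-xx^\top$. The interior of a subset of $\RR^d$ is $\mathbf{int}(\cdot)$. The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on the parameter $\delta$ or $\varepsilon$ of the statement at hand, and so does the meaning of ``$d$ large''.

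\section{Problem Formulation}\label{section:problem}
Let $n\geq2$. As in \citep{BD}, the plant is
\begin{equation}\label{eq:plant}
\dot x=\Pi(x)u,\qquad x\in\Sn,\quad u\in\RR^m,
\end{equation}
where $\Pi$ is smooth and $x^\top\Pi(x)=0$. The forbidden zones are the cones
\begin{equation*}
\mathcal{O}_i=\{x\in\Sn: a_i^\top x>\cos\theta_i\},\quad i=1,\dots,N,
\end{equation*}
with axes $a_i\in\Sn$, and the free space is $\cM:=\Sn\setminus\cup_i\mathcal{O}_i$.
\begin{assumption}\label{ass}
For a given $\theta\in(0,\pi/2)$:
\begin{enumerate}
\item $\mathrm{rank}(\Pi(x))=n$ for all $x\in\cM$.
\item $\theta\leq\theta_i<\pi/2$ for all $i$.
\item $\sigma(\cM)>0$.
\end{enumerate}
\end{assumption}
By item (1), any tangent velocity $f$ is produced by the input $u=\Pi(x)^+f$, and the pseudo-inverse $\Pi(x)^+$ is smooth on $\cM$. Item (2) is a minimum safety angle. Nothing is assumed on $N$, on the axes, or on the way the cones intersect.

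Since $\cM$ may have several components of positive measure, almost global stabilization is in general impossible, and we measure how often a controller fails. A control law $u=\kappa(x,x_d)$ {\it serves} the pair $(x_0,x_d)\in\cM^2$ if $x_d$ is an exponentially stable equilibrium and the solution from $x_0$ stays in $\cM$ and converges to $x_d$. Its {\it failure rate} is the probability that it does not serve a pair of independent uniform points of $\cM$.
\begin{problem}\label{problem}
Under Assumption \ref{ass}, find a control law $u=\kappa(x,x_d)$, smooth in $x$, that keeps $\cM$ forward invariant for every target. Determine how much free volume is needed for its failure rate to be small, whatever the number and the placement of the cones.
\end{problem}
The answer involves the quantities
\begin{equation}\label{eq:alpha}
\alpha:=\min\{1/2,\tan^2\theta\},\qquad\Theta:=\alpha\ell .
\end{equation}

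\section{Main Results}\label{section:main}
Let $q_i:=a_i/\cos\theta_i$. Then $\cM=\Sn\cap\cK$, where $\cK$ is the convex polyhedron
\begin{equation*}
\cK:=\{y\in\RR^d: q_i^\top y\leq1,\ i=1,\dots,N\}.
\end{equation*}
Fix any $h\in(0,\theta^2/n^2]$, and set $\cK_h:=(1-h)\cK$ and $\cM_h:=\Sn\cap\cK_h$. Thus $\cM_h$ is the free space of slightly enlarged cones. Let $b:(0,\infty)\to[0,\infty)$ be smooth, convex and zero on $[1,\infty)$, with $b(s)\to\infty$ as $s\to0$. One choice is given by $b'(s)=-s^{-1}e^{-1/(1-s)}$ for $s<1$. On $\mathbf{int}(\cK)$, define the convex barrier
\begin{equation*}
B(y):=\sum_{i=1}^N b\big((1-q_i^\top y)/h\big).
\end{equation*}
Its gradient is a nonnegative combination of those $q_i$ for which $q_i^\top y>1-h>0$. Hence $y^\top\nabla B(y)>0$ whenever $\nabla B(y)\neq0$, and $y^\top\nabla B(y)\to\infty$ at the boundary of $\cK$. In particular, the closure of the set
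\begin{equation*}
\cD:=\{x\in\Sn\cap\mathbf{int}(\cK):\|\nabla B(x)\|<1\}
\end{equation*}
lies in $\mathbf{int}(\cK)$, and $\cM_h\subseteq\cD\subseteq\cM$. Our change of coordinates is the map $\Phi:\cD\to\Sn$ given by
\begin{align}
\Phi(x)&:=\mu(x)x+\nabla B(x),\label{eq:Phi}\\
\mu(x)&:=\sqrt{1-\|P_x\nabla B(x)\|^2}-x^\top\nabla B(x).\label{eq:mu}
\end{align}
Here $\mu(x)\in(0,1]$ is the only positive number for which \eqref{eq:Phi} has unit norm.
\begin{lemma}\label{lem:Phi}
Under Assumption \ref{ass}:
\begin{enumerate}
\item $\Phi$ is a diffeomorphism onto an open subset of $\Sn$. The inverse of its differential at $x$ is the restriction to the tangent space at $\Phi(x)$ of
\begin{equation}\label{eq:L}
L(x):=\big(\mu(x)I+P_x\nabla^2B(x)P_x\big)^{-1}P_x .
\end{equation}
\item If $z\in\Sn$ and $z^\top y>1$ for some $y\in\cK_h$, then $z=\Phi(x)$ for some $x\in\cD$, and
\begin{equation}\label{eq:mulow}
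\mu(x)\geq\frac{2(z^\top y-1)}{\|y\|^2-1}.
\end{equation}
\item $\Phi$ is the identity on $\cM_h$, and $\sigma(\cM\setminus\cM_h)\leq1/n$.
\end{enumerate}
\end{lemma}
\begin{pf}
For $z\in\Sn$ and $\mu\geq0$, the function
\begin{equation*}
\mathcal{L}(y):=z^\top y-B(y)-\mu(\|y\|^2-1)/2
\end{equation*}
is concave on $\mathbf{int}(\cK)$, strictly so if $\mu>0$. If $z=\Phi(x)$ and $\mu=\mu(x)$, then $\nabla\mathcal{L}(x)=0$. Hence $x$ is the unique maximizer of $z^\top y-B(y)$ subject to $\|y\|\leq1$. This characterization involves only $z$, so $\Phi$ is injective. Differentiating \eqref{eq:Phi} along a curve and applying $P_x$ gives $P_x\dot z=(\mu I+P_x\nabla^2BP_x)\dot x$. The matrix on the right is positive definite, which proves item (1).

For item (2), let $x$ maximize $z^\top(\cdot)-B(\cdot)$ over the points of $\mathbf{int}(\cK)$ in the closed unit ball. Then $z=\nabla B(x)+\mu x$ for some $\mu\geq0$ with $\mu(\|x\|^2-1)=0$. So $x$ maximizes $\mathcal{L}$, and $\mathcal{L}(x)\leq1$. Since $B(y)=0$, the inequality $\mathcal{L}(y)\leq1$ is the lower bound in \eqref{eq:mulow} for $\mu$. Thus $\mu>0$ and $\|x\|=1$. From $1=\mu^2+2\mu x^\top\nabla B+\|\nabla B\|^2$ we get $x\in\cD$ and $\mu=\mu(x)$.

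On $\cM_h$ we have $\nabla B=0$ and $\mu=1$. To bound the volume of $\cM\setminus\cM_h$, let
\begin{equation}\label{eq:A}
\mathcal{A}:=\cup_i\{a\in\Sn:\gd(a,a_i)\leq\theta_i-\theta\}
\end{equation}
and $V(r):=\sigma\{x:\gd(x,\mathcal{A})<r\}$, so that $V(\theta)=1-\sigma(\cM)$. The ratio $V(r)/r^n$ is nonincreasing. For a finite set in place of $\mathcal{A}$, this follows by integrating in polar coordinates over the Voronoi cells, because each cell is star-shaped about its site and $(\sin s)/s$ decreases on $(0,\pi]$. The general case follows by exhausting a countable dense subset. Passing from $\cM$ to $\cM_h$ increases $\theta_i$ by at most $h\cot\theta_i\leq\theta/n^2$. Therefore $\sigma(\cM\setminus\cM_h)\leq1-(1+n^{-2})^{-n}\leq1/n$.
\end{pf}

Given a smooth vector field $v$ on $\Sn$, designed without regard to the constraints, we apply $u=\Pi(x)^+f(x)$ with
\begin{equation}\label{eq:f}
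f(x):=\mu(x)\,e^{1-1/\mu(x)}\,L(x)\,v(\Phi(x))
\end{equation}
for $x\in\cD$, and $f(x):=0$ elsewhere. For a given $v$, evaluating \eqref{eq:f} takes one linear solve and involves only the cones within the angle $\theta/n^2$ of $x$. Let $\mathcal{Q}$ be the convex hull of the origin and the points $q_i/(1-h)$.
\begin{thm}\label{thm:transfer}
Let Assumption \ref{ass} hold, let $x_d\in\cD$, and let $z_d:=\Phi(x_d)$ be an exponentially stable equilibrium of $v$. Then $f$ is smooth, $\|f(x)\|\leq\|v(\Phi(x))\|$ on $\cD$, the set $\cM$ is forward invariant, and $x_d$ is exponentially stable. A state $x_0\in\cD$ is attracted to $x_d$ if and only if the forward orbit of $v$ from $\Phi(x_0)$ stays in $\Phi(\cD)$ and converges to $z_d$. Moreover, $\Sn\setminus\mathcal{Q}\subseteq\Phi(\cD)$.
\end{thm}
\begin{pf}
At a boundary point of $\cD$ we have $\|\nabla B\|=1$ and $x^\top\nabla B>0$. Near such a point, \eqref{eq:mu} defines a smooth function that is positive exactly on $\cD$. Each derivative of $L$ is bounded on $\cD$ by a multiple of a power of $1/\mu$, so the factor $e^{-1/\mu}$ makes $f$ smooth on $\Sn$. The norm bound follows from $\|\mu L\|\leq1$ and $\mu\leq1$. All points outside $\cD$ are equilibria, so $\cD$ and $\cM$ are invariant. By Lemma~\ref{lem:Phi}, $z=\Phi(x)$ satisfies
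\begin{equation}\label{eq:dz}
\dot z=\mu\,e^{1-1/\mu}\,v(z).
\end{equation}
This is a time change of $v$ by a factor that is bounded below on compact subsets of $\Phi(\cD)$. The claims on stability and attraction follow, because a convergent forward orbit together with its limit is compact. Finally, if $z\notin\mathcal{Q}$, a separating hyperplane gives a vector $y$ with $z^\top y>1\geq q^\top y$ for all $q\in\mathcal{Q}$. Then $y\in\cK_h$, and item (2) of Lemma~\ref{lem:Phi} applies.
\end{pf}

We use a field that heads for a waypoint $w\in\Sn$ and then turns towards the target:
\begin{equation}\label{eq:v}
v(z):=P_z\big((1-\chi)w+\chi z_d\big),\quad\chi:=\chi_0(\|z_\perp\|/\eta).
\end{equation}
Here $\eta>0$, $z_\perp$ is the component of $z$ orthogonal to both $w$ and $z_d$, and $\chi_0:[0,\infty)\to[0,1]$ is smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. We have $\|v\|\leq1$, and $v(z)=P_zz_d$ near $z_d$, so $z_d$ is exponentially stable. For targets outside $\cD$ we simply set $u=0$.

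By item (2) of Lemma~\ref{lem:Phi}, the feedback works wherever $\cK$ protrudes from the unit ball. We will show that it protrudes by almost $\Theta/d$ near most free points. The logarithm in $\Theta$ is the size of the largest of about $d$ independent exponential variables. It enters through the next lemma, in which the vectors may be correlated in any way.
\begin{lemma}\label{lem:exp}
Let $\delta\in(0,1)$, $\beta:=\delta/10$, $\Lambda:=4\ell$ and $d^{1-\beta}\leq M\leq d$. Let $\nu_1,\dots,\nu_M$ be unit vectors. Let $\lambda_1,\dots,\lambda_M$ be independent, with densities proportional to $e^{-\rho_i\lambda}$ on $[0,\Lambda]$, where $\rho_i\in[1/2,1]$ and $|\rho_i-\rho_j|\leq d^{-1/5}$. Set $X_i:=\nu_i^\top\sum_j\lambda_j\nu_j$. Then, for $d$ large,
\begin{equation*}
\PP\big(\max_iX_i\leq(1-\delta)\ell\big)\leq d^{-1/2+\delta}.
\end{equation*}
\end{lemma}
\begin{pf}
Denote the event by $E$. Let $\Gamma_{ij}:=\nu_i^\top\nu_j$ and $J:=\{i:\sum_j\Gamma_{ij}^2\geq Md^{-\beta}\}$. In both of the cases below we use
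\begin{equation}\label{eq:psd}
\sum_i\lambda_iX_i=\Big\|\sum_j\lambda_j\nu_j\Big\|^2\geq0.
\end{equation}

{\it Case 1: $|J|\geq Md^{-\beta}$.} On $E$, \eqref{eq:psd} gives $\sum_i\lambda_i|X_i|\leq2M\Lambda\ell$. So at least half of the indices $i\in J$ satisfy $\lambda_i|X_i|\leq16\ell^2d^\beta$. Fix $i\in J$. Each $\lambda_j$ has density at most $2$, hence variance bounded below. Given $\lambda_i$, the variable $X_i$ is therefore log-concave with variance at least $cd^{1-2\beta}$. A log-concave density on $\RR$ is at most the inverse of its standard deviation \cite[Lemma 5.5]{LV}. Treating the event $\lambda_i\leq1/d$ separately, we obtain
\begin{align*}
\PP(\lambda_i|X_i|\leq16\ell^2d^\beta)
&\leq\frac2d+C\ell^2d^{-\frac12+2\beta}\int_{1/d}^\Lambda\frac{\mathrm{d}\lambda}{\lambda}\\
&\leq C\ell^3d^{-\frac12+2\beta}.
\end{align*}
By Markov's inequality for the number of such indices, $\PP(E)$ is at most twice this bound.

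{\it Case 2: $|J|<Md^{-\beta}$.} Let $H:=\{i:\lambda_i\geq(1-\delta/2)\ell\}$ and $p:=\PP(1\in H)$. Uniformly in $i$, we have $\PP(i\in H)=(1+o(1))p$. Also $p=o(1)$ and $pMd^{-\beta}\geq d^{3\beta}/2$. By the Chernoff and Hoeffding inequalities and a union bound, the following hold outside an event of probability at most $1/d$:
\begin{align}
&pM/2\leq|H|\leq2pM,\label{eq:c1}\\
&|H\cap J|\leq3pMd^{-\beta},\quad\max_{i\notin J}\sum_{j\in H}\Gamma_{ij}^2\leq3pMd^{-\beta},\label{eq:c2}\\
&\sum_i\lambda_i\geq M/2,\quad\sum_{i:\,\lambda_i>\beta\ell}\lambda_i\leq\beta M/8.\label{eq:c3}
\end{align}
Let $E'$ be the part of $E$ on which they hold. Call $j$ {\it exposed} if $\lambda_j\leq\beta\ell$ and $X_j\geq-\beta\ell$. On $E'$, \eqref{eq:psd} and $X_j\leq\ell$ give
\begin{equation*}
\sum_{j:\,X_j\geq-\beta\ell}\lambda_j\geq\frac{\beta}{1+\beta}\sum_j\lambda_j\geq\frac{\beta M}{4}.
\end{equation*}
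By \eqref{eq:c3}, there are then at least $M/(8\ell)$ exposed indices. None of them is in $H$.

Let $k:=\lceil\ell^3\rceil$. Whenever \eqref{eq:c1} holds, draw $i_1,\dots,i_k$ from $H$ and $j_1,\dots,j_k$ from its complement, uniformly and without replacement. Let $E''$ be the event that $E'$ holds, that at least $2\ell$ of $j_1,\dots,j_k$ are exposed, and that $|\Gamma_{ij}|\leq1/(2k\Lambda)$ for any two distinct drawn indices $i,j$.

Fix $\lambda\in E'$. The number of exposed draws is hypergeometric with mean at least $\ell^2/8$, and its variance is at most its mean. By \eqref{eq:c1} and \eqref{eq:c2}, a given draw lies in $J$ with probability at most $6d^{-\beta}$. If it equals $i\notin J$, the conditional mean of $\Gamma_{ij}^2$ for any other draw $j$ is at most $Cd^{-\beta}$. So the condition on $\Gamma$ fails with probability at most $Ck^4\Lambda^2d^{-\beta}$. It follows that $\PP(E'')\geq\PP(E')/2$ for $d$ large.

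For $T\subseteq\{1,\dots,k\}$, consider the map that, for each $r\in T$, exchanges the values $\lambda_{i_r},\lambda_{j_r}$ and also the labels $i_r,j_r$. These maps form a group of order $2^k$. They preserve $|H|$ and the product of the Lebesgue and counting measures. They change the joint density of the values and the draws by a factor of at most $\exp(k\Lambda d^{-1/5})\leq2$. Take an outcome in $E''$, and suppose that $j_r$ is exposed for some $r\in T$. After the exchange, the variable $X$ of that index is at least
\begin{equation*}
-\beta\ell+\big((1-\delta/2)\ell-\beta\ell\big)-1>(1-\delta)\ell,
\end{equation*}
so the new outcome is not in $E$. Hence at most a fraction $2^{-2\ell}$ of each orbit lies in $E''$. Averaging over the group gives $\PP(E'')\leq2\cdot2^{-2\ell}\leq2/d$, and so $\PP(E)\leq5/d$.
\end{pf}

For $\delta\in(0,1/20)$, let $\Delta:=(1-\delta)\Theta/d$. We call a point $x\in\Sn\cap\cK$ {\it $\delta-$regular for $\cK$} if there is $y\in\cK$ such that
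\begin{equation}\label{eq:regular}
x^\top y=1+\Delta,\qquad\|y-x\|^2\leq\delta^2\Delta .
\end{equation}
These points form a closed set.
\begin{lemma}\label{lem:regular}
For every finite family of cones with half-angles in $[\theta,\pi/2)$, the points of $\cM$ that are not $\delta-$regular for $\cK$ have measure at most $Cd^{-1/2+\delta}$, where $C$ depends only on $\delta$.
\end{lemma}
\begin{pf}
We may assume that $d$ is large and, after decreasing $\theta$, that $\tan^2\theta=\alpha$.

{\it Step 1: reduction to equal half-angles.} Suppose that the lemma holds when all half-angles equal $\theta$. Take an increasing sequence of finite sets whose union is dense in the set $\mathcal{A}$ of \eqref{eq:A}. Let $\cK^j\supseteq\cM$ be the polyhedron of the cones of half-angle $\theta$ with axes in the $j-$th set. The points of $\cM$ that are not regular for $\cK^j$ form an increasing sequence of sets, whose union therefore obeys the bound. For any other $x\in\cM$, compactness gives $y\in\cap_j\cK^j$ satisfying \eqref{eq:regular}. It remains to check that $y\in\cK$. Since $\|y\|>1$, we can define $s\in(0,\pi/2-\theta)$ by $\|y\|\cos(\theta+s)=\cos\theta$. The point $y/\|y\|$ is at distance at least $\theta+s$ from $\mathcal{A}$, hence at least $\theta_i+s$ from $a_i$. Thus
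\begin{align*}
q_i^\top y&\leq\|y\|(\cos s-\tan\theta_i\sin s)\\
&\leq\|y\|(\cos s-\tan\theta\sin s)=1.
\end{align*}
From now on $\theta_i=\theta$, so that $\|q_i\|^2=1+\alpha\leq3/2$.

{\it Step 2: projection on $\cK$.} Let $\tau:=1+\delta^2/2$, and let $Z$ be a centered Gaussian vector with covariance $(\tau^2/d)I$. Write $Z=rx$ with $r=\|Z\|$, so that $x$ is uniform on $\Sn$. Let $\cB$ be the event that $x\in\cM$, that $x$ is not regular, and that $|r-\tau|\leq d^{-1/4}$. The last condition fails with probability at most $Ce^{-c\sqrt d}$, so it suffices to bound $\PP(\cB)$. On $\cB$ we have $\delta^2/3\leq r-1\leq\delta^2$.

Let $y$ be the point of $\cK$ nearest to $Z$, and set $\xi:=y-x$ and $D:=x^\top\xi$. On $\cB$, the inequality $(Z-y)^\top(x-y)\leq0$ reads $\|\xi\|^2\leq(r-1)D$. If $D\geq\Delta$, the point $x+(\Delta/D)\xi\in\cK$ would satisfy \eqref{eq:regular}. Hence, on $\cB$,
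\begin{equation}\label{eq:D}
0\leq D<\Delta,\qquad\|\xi\|^2\leq\delta^2D,
\end{equation}
and $\|y\|^2=1+2D+\|\xi\|^2\in[1,1+3\Delta]$.

The space $\RR^d$ is partitioned into the sums of the relative interior of a face of $\cK$ and the normal cone of that face. Triangulate each normal cone into simplicial cones spanned by some of its generators $q_i$. The resulting cells overlap only in null sets. Condition on the cell that contains $Z$ and on $y$, and call the conditional law $\PP_y$. After relabeling,
\begin{equation*}
Z=y+\frac1d\sum_{i=1}^M\lambda_iq_i,\qquad q_i^\top y=1,\quad M\leq d.
\end{equation*}
Since $(y,\lambda)$ are affine coordinates on the cell, under $\PP_y$ the vector $\lambda$ has density proportional to $e^{-\Psi}$ on $[0,\infty)^M$, where $\Psi:=d\|Z\|^2/(2\tau^2)$. We bound $\PP_y(\cB)$ uniformly. We may assume that it is positive, so that $\|y\|\geq1$.

By \eqref{eq:D}, on $\cB$ we have
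\begin{align}
&|q_i^\top Z-\tau|=|r-\tau-rq_i^\top\xi|\leq2d^{-1/4},\quad i\leq M,\label{eq:rate}\\
&\sum_i\lambda_i=d(Z-y)^\top y\geq d(r-1-3\Delta)\geq\frac{\delta^2d}{4}.\label{eq:sum}
\end{align}
The vectors $\bar q_i:=q_i-y/\|y\|^2$, $i\leq M$, are orthogonal to $y$. They have the common squared norm $1+\alpha-\|y\|^{-2}\geq\alpha$. Since $q_i^\top x\leq1$ on $\cB$,
\begin{align*}
\bar q_i^\top\sum_j\lambda_j\bar q_j&=d\,\bar q_i^\top Z\leq dr\Big(1-\frac{1+D}{\|y\|^2}\Big)\\
&\leq dr(D+\|\xi\|^2)\leq(1+\delta^2)^2(1-\delta)\alpha\ell .
\end{align*}
With $\nu_i:=\bar q_i/\|\bar q_i\|$, this shows that on $\cB$
\begin{equation}\label{eq:max}
\max_{i\leq M}\ \nu_i^\top\sum_j\lambda_j\nu_j\leq(1-\delta/2)\ell .
\end{equation}

{\it Step 3: comparison with a product law.} We have $\partial\Psi/\partial\lambda_i=q_i^\top Z/\tau^2$. Let $\Lambda=4\ell$, and take a point of $\cB$ with $\lambda_i>\Lambda$. By \eqref{eq:rate}, this derivative stays above $1/2$ while $\lambda_i$ is decreased by $\Lambda$. The translation thus multiplies the density by at least $d^2$, and $\PP_y(\cB\cap\{\lambda_i>\Lambda\})\leq d^{-2}$. At the cost of an error $1/d$, we may replace $\cB$ by $\cB':=\cB\cap\{\lambda\in[0,\Lambda]^M\}$.

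For $\zeta\in\RR^d$, let $\mathbb{Q}_\zeta$ be the law on $[0,\Lambda]^M$ with density proportional to $\exp(-d\,\zeta^\top Z/\tau^2)$, and let $\EE_\zeta$ be its expectation. Under $\mathbb{Q}_\zeta$, the $\lambda_i$ are independent truncated exponential variables with rates $\rho_i=q_i^\top\zeta/\tau^2\in\RR$. The map $\zeta\mapsto\EE_\zeta Z$ is continuous and bounded, so by Brouwer's theorem we can choose $\zeta=\EE_\zeta Z$. On $[0,\Lambda]^M$, the law $\PP_y$ is proportional to $e^{-W}\mathbb{Q}_\zeta$, where $W:=d\|Z-\zeta\|^2/(2\tau^2)$. Independence gives $\EE_\zeta W\leq\max_i\mathrm{Var}_\zeta(\lambda_i)$. By Jensen's inequality,
\begin{equation}\label{eq:tilt}
\begin{aligned}
\PP_y(\cB')&\leq\EE_\zeta[e^{-W}\mathbf{1}_{\cB'}]\,/\,\EE_\zeta[e^{-W}]\\
&\leq e^{\max_i\mathrm{Var}_\zeta(\lambda_i)}\,\EE_\zeta[e^{-W}\mathbf{1}_{\cB'}].
\end{aligned}
\end{equation}
If $\|Z-\zeta\|>d^{-1/4}$ everywhere on $\cB'$, the right side is at most $\exp(\Lambda^2-\sqrt d/3)\leq1/d$. Otherwise, \eqref{eq:rate} gives $|\rho_i-1/\tau|\leq4d^{-1/4}$ for all $i$, and \eqref{eq:sum} gives $M\geq\delta^2d/(4\Lambda)$. For $d$ large, the hypotheses of Lemma~\ref{lem:exp} then hold with $\delta/2$ in place of $\delta$, and the variances are at most $8$. By \eqref{eq:max} and \eqref{eq:tilt}, $\PP_y(\cB')\leq e^8d^{-1/2+\delta/2}$.
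\end{pf}

Next we show that a path through a random waypoint stays close to any sufficiently large set that contains its two endpoints. Let $G=[g_1\ g_2\ g_3]$ have independent columns with law $\gamma$, and define
\begin{equation*}
\mathcal{C}_\eta:=\{\omega\in\mathbb{S}^2\cap[0,\infty)^3:\min\{\omega_1,\omega_3\}\leq10\eta\}.
\end{equation*}
The set $\mathcal{C}_0$ consists of two quarter circles, and every point of $\mathcal{C}_\eta$ is within the Euclidean distance $15\eta$ of $\mathcal{C}_0$.
\begin{lemma}\label{lem:path}
For every $\varepsilon\in(0,1)$ there are $\eta\in(0,1/10)$ and $c,C>0$ with the following property. Let $\Theta\geq1$, let $\mathcal{S}\subseteq\RR^d$ be closed with $\gamma(\mathcal{S})\geq e^{-(1-\varepsilon)\Theta}/2$, and let $F$ be the Euclidean distance to $\mathcal{S}$. Conditionally on $g_1,g_3\in\mathcal{S}$, with probability at least $1-Ce^{-c\Theta}$,
\begin{equation}\label{eq:close}
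F(G\omega)^2\leq2(1-\varepsilon/3)\Theta\quad\text{for all }\omega\in\mathcal{C}_\eta .
\end{equation}
\end{lemma}
\begin{pf}
Let $R:=\sqrt{2(1-\varepsilon/2)\Theta}$, and define $c_0=c_0(\varepsilon)>0$ by $R+2c_0\sqrt\Theta=\sqrt{2(1-\varepsilon/3)\Theta}$. First fix $\omega=(\cos t,\sin t,0)\in\mathcal{C}_0$. Then $\EE[F(G\omega)\,|\,g_1]=(T_{s_0}F)(g_1)$, where $T_s$ is the Ornstein--Uhlenbeck semigroup and $e^{-s_0}=\cos t$, with $s_0=\infty$ allowed. Let $\mathcal{S}':=\{g\in\mathcal{S}:T_{s_0}F(g)\geq R\}$. We claim that
\begin{equation}\label{eq:OV}
\gamma(\mathcal{S}')\leq e^{-R^2/2}.
\end{equation}
Assume $\gamma(\mathcal{S}')>0$, and set $\varphi_s:=T_s\mathbf{1}_{\mathcal{S}'}/\gamma(\mathcal{S}')$. Its entropy $\mathcal{E}_s:=\int\varphi_s\ln\varphi_s\,\mathrm{d}\gamma$ and its Fisher information $\mathcal{I}_s:=\int\|\nabla\varphi_s\|^2/\varphi_s\,\mathrm{d}\gamma$ satisfy $\mathrm{d}\mathcal{E}_s/\mathrm{d}s=-\mathcal{I}_s$ and the logarithmic Sobolev inequality $2\mathcal{E}_s\leq\mathcal{I}_s$ \citep{Ledoux}. Since $F$ is $1-$Lipschitz, we get as in \citep{OV}
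\begin{align*}
\frac{\mathrm{d}}{\mathrm{d}s}\int F\varphi_s\,\mathrm{d}\gamma&=-\int\nabla F^\top\nabla\varphi_s\,\mathrm{d}\gamma\\
&\leq\sqrt{\mathcal{I}_s}\leq-\frac{\mathrm{d}}{\mathrm{d}s}\sqrt{2\mathcal{E}_s}.
\end{align*}
The integral $\int F\varphi_s\,\mathrm{d}\gamma$ is zero at $s=0$, and it is at least $R$ at $s=s_0$ because $T_s$ is symmetric. Hence $R^2\leq2\mathcal{E}_0=-2\ln\gamma(\mathcal{S}')$, which is \eqref{eq:OV}.

Given $g_1$, the variable $F(G\omega)$ is a $1-$Lipschitz function of $g_2$. By Gaussian concentration and \eqref{eq:OV}, the conditional probability of $F(G\omega)>R+c_0\sqrt\Theta$, given $g_1,g_3\in\mathcal{S}$, is at most
\begin{equation}\label{eq:point}
2e^{-\varepsilon\Theta/2}+e^{-c_0^2\Theta/2}.
\end{equation}
By symmetry, this holds for each $\omega\in\mathcal{C}_0$.

Now let $U(\omega)$ be the norm of the gradient of $\omega\mapsto F(G\omega)$ on $\mathbb{S}^2$. For fixed $\omega$, almost surely $U(\omega)=\|P_\omega G^\top\nabla F(G\omega)\|$. Without conditioning, $GP_\omega$ is independent of $G\omega$, so $\EE\,e^{U(\omega)^2/4}\leq2$. By Fubini's theorem and Markov's inequality, the average of $Y:=e^{U^2/4-3\Theta}$ over $\mathbb{S}^2$ is at most $1$, outside an event of probability at most $2e^{-3\Theta}$. The conditional probability of that event is at most $8e^{-\Theta}$. Outside it, the inequality $U^2\leq12\Theta+4\sqrt Y$ gives $\|U\|_{L^4}\leq C_0\sqrt\Theta$. Morrey's inequality on $\mathbb{S}^2$ then gives
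\begin{equation*}
|F(G\omega)-F(G\omega')|\leq C_1\sqrt\Theta\,\|\omega-\omega'\|^{1/2},
\end{equation*}
where $C_0,C_1$ are absolute constants. Choose $\eta$ with $4C_1\sqrt\eta\leq c_0$, and apply \eqref{eq:point} to the points of an $\eta-$net of $\mathcal{C}_0$. The size of the net depends only on $\varepsilon$, and each point of $\mathcal{C}_\eta$ is within $16\eta$ of it. This proves \eqref{eq:close}.
\end{pf}

We can now answer Problem \ref{problem} in high dimension. The constants below depend neither on $n$, nor on $\theta$, nor on the cones.
\begin{thm}\label{thm:main}
For every $\varepsilon\in(0,1)$ there are $\eta,c,C>0$, depending only on $\varepsilon$, such that the following hold under Assumption \ref{ass}, with $\alpha$ as in \eqref{eq:alpha}.
\begin{enumerate}
\item The connected components of $\cM$ other than a largest one have total measure at most $Cn^{-(1-\varepsilon)\alpha}$.
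\item Suppose that $\sigma(\cM)\geq n^{-(1-\varepsilon)\alpha}$. Draw $x_0,x_d$ from $\cM$ and $w$ from $\Sn$, uniformly and independently. With probability at least $1-Cn^{-c\alpha}$, the control law $u=\Pi(x)^+f(x)$ given by \eqref{eq:f} and \eqref{eq:v} serves the pair $(x_0,x_d)$, and the solution satisfies
\begin{equation}\label{eq:speed}
\|\dot x(t)\|\leq\min\{1,Ce^{-ct}\},\qquad t\geq0.
\end{equation}
\end{enumerate}
\end{thm}
\begin{pf}
Both claims are trivial for bounded $\Theta$, by the choice of $C$. So we assume that $\Theta$ is large, and then $d$ is large because $\Theta\leq\ell/2$. Let $\delta:=\varepsilon/20$, and let $\cG\subseteq\cM_h$ be the set of points that are $\delta-$regular for $\cK_h$. The polyhedron $\cK_h$ belongs to a family of cones with half-angles in $[\theta,\pi/2)$. Lemmas~\ref{lem:Phi} and \ref{lem:regular} give
\begin{equation}\label{eq:lost}
\sigma(\cM\setminus\cG)\leq Cd^{-1/2+\delta}\leq Ce^{-(1-2\delta)\Theta}.
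\end{equation}
Set $r_0:=\sqrt{2(1-5\delta)\Theta/d}$, so that $r_0^2\leq2(1-4\delta)\Delta$. Let $x\in\cG$, let $y\in\cK_h$ satisfy \eqref{eq:regular}, and let $z\in\Sn$ with $\|z-x\|\leq r_0$. Then
\begin{align*}
z^\top y&=z^\top x+x^\top(y-x)+(z-x)^\top(y-x)\\
&\geq1-(1-4\delta)\Delta+\Delta-\sqrt2\,\delta\Delta\geq1+2\delta\Delta,
\end{align*}
while $\|y\|^2-1\leq3\Delta$. By item (2) of Lemma~\ref{lem:Phi}, every $z\in\Sn$ within the Euclidean distance $r_0$ of $\cG$ satisfies
\begin{equation}\label{eq:inside}
z\in\Phi(\cD)\quad\text{and}\quad\mu(\Phi^{-1}(z))\geq\delta .
\end{equation}

{\it Item (1).} If $x,x'\in\cG$ and $\gd(x,x')\leq2r_0$, the short arc between them lies in $\Phi(\cD)$ by \eqref{eq:inside}. Its preimage joins $x$ to $x'$ in $\cM$. The semialgebraic set $\cM$ has finitely many components. Divide them into two groups, and let $\cG_1,\cG_2$ be the corresponding parts of $\cG$. These parts are at distance at least $2r_0$. Two subsets of $\Sn$ at distance $r$ have measures whose product is at most $e^{-(n-1)r^2/4}$ \citep{Ledoux}. So one of $\cG_1,\cG_2$ has measure at most
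\begin{equation*}
m_0:=e^{-(n-1)r_0^2/2}\leq Ce^{-(1-5\delta)\Theta}.
\end{equation*}
If some component contains more than $m_0$ of $\cG$, the others together contain at most $m_0$ of it. If none does, then $\sigma(\cG)\leq3m_0$, since otherwise we could collect components into a group with $m_0<\sigma(\cG_1)\leq2m_0$ and $\sigma(\cG_2)>m_0$. Together with \eqref{eq:lost}, this proves item (1).

{\it Item (2).} We have $\sigma(\cM)\geq e^{-(1-\varepsilon)\Theta}$. By \eqref{eq:lost}, both $x_0$ and $x_d$ lie in $\cG$ with probability at least $1-Ce^{-c\Theta}$, and $\sigma(\cG)\geq e^{-(1-\varepsilon)\Theta}/2$. We condition on $x_0,x_d\in\cG$, so that $\Phi(x_0)=x_0$ and $z_d=x_d$. Let $\mathcal{S}:=\{rx:r\geq0,\ x\in\cG\}$. We realize $x_0,w,x_d$ as the normalized columns of $G$, conditioned on $g_1,g_3\in\mathcal{S}$.

Take $\eta$ from Lemma~\ref{lem:path}. Without conditioning, the singular values of $G/\sqrt d$ lie within $d^{-1/4}$ of $1$ with probability at least $1-Ce^{-c\sqrt d}$ \citep{Vershynin}. The conditioning event has probability at least $1/(4d)$. Hence, with conditional probability at least $1-Ce^{-c\Theta}$, this bound and \eqref{eq:close} both hold. We assume this from now on. In particular, the Gram matrix of $x_0,w,x_d$ has all its eigenvalues above $1/2$, and the norms of the columns of $G$ differ by a factor of at most $2$.

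The orbit of \eqref{eq:v} from $x_0$ is $z(s)=\zeta(s)/\|\zeta(s)\|$, where $\zeta=x_0+p_1w+p_2x_d$, $p_1(0)=p_2(0)=0$, and
\begin{equation*}
\frac{\mathrm{d}p_1}{\mathrm{d}s}=(1-\chi)\|\zeta\|,\qquad\frac{\mathrm{d}p_2}{\mathrm{d}s}=\chi\|\zeta\|.
\end{equation*}
Let $S:=1+p_1+p_2$. The bound on the Gram matrix gives $S/\sqrt6\leq\|\zeta\|\leq S$, and therefore
\begin{equation*}
S(s)\geq e^{s/\sqrt6},\qquad\frac{1}{\sqrt2\,S}\leq\|z_\perp\|\leq\frac{\sqrt6}{S}.
\end{equation*}
Thus $p_2=0$ as long as $S\leq1/(2\sqrt2\,\eta)$, and $\chi=1$ once $S\geq\sqrt6/\eta$. The second fact shows that $1+p_1\leq\sqrt6/\eta$ at all times, so $p_2$ grows exponentially and $z(s)\to x_d$. Since $p_2P_zx_d=-P_z(x_0+p_1w)$, it also gives
\begin{equation}\label{eq:vdecay}
\|v(z(s))\|\leq Ce^{-s/\sqrt6}.
\end{equation}
We have $z(s)=G\omega/\|G\omega\|$, where the unit vector $\omega$ is proportional to $(1/\|g_1\|,p_1/\|g_2\|,p_2/\|g_3\|)$. By the first fact, either $\omega_3=0$ or $\omega_1\leq2\sqrt3/S\leq10\eta$. So $\omega\in\mathcal{C}_\eta$. The angle between $z(s)$ and $\cG$ is acute with sine $F(G\omega)/\|G\omega\|$, and its chord is at most its tangent. By \eqref{eq:close}, for $d$ large,
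\begin{align*}
\min_{x\in\cG}\|z(s)-x\|^2&\leq\frac{2(1-\varepsilon/3)\Theta}{d(1-d^{-1/4})^2-\ell}\\
&\leq\frac{2(1-\varepsilon/4)\Theta}{d}=r_0^2 .
\end{align*}
Hence \eqref{eq:inside} holds along the whole orbit, and the pair is served by Theorem~\ref{thm:transfer}. By \eqref{eq:dz}, $\Phi(x(t))=z(s(t))$ with $s(t)\geq\delta e^{1-1/\delta}t$. Now \eqref{eq:speed} follows from \eqref{eq:vdecay} and $\|f\|\leq\|v\circ\Phi\|\leq1$.
\end{pf}

Integrating \eqref{eq:speed} shows that the path has length at most $C$ and that $\gd(x(t),x_d)\leq Ce^{-ct}$. The pairs that are not served are still safe, by Theorem~\ref{thm:transfer}. The next result shows that the exponent $\alpha$ cannot be improved. It concerns connectivity only, so it also applies to hybrid and dynamic controllers and to planners with a complete map.
\begin{thm}\label{thm:sharp}
The following families of cones exist.
\begin{enumerate}
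\item Fix $\theta\in(0,\pi/2)$ and $\varepsilon>0$. For all large $n$ there is a finite family with half-angles in $[\theta,\pi/2)$ such that $\sigma(\cM)\geq n^{-(1+\varepsilon)\alpha}$ and no component of $\cM$ has measure greater than $\sigma(\cM)/2$.
\item If $\theta=\theta(n)>0$ and $\theta\sqrt{\ln n}\to0$, there are finite families with half-angle $\theta$ such that $\sigma(\cM)\to1$ and the measure of the largest component of $\cM$ tends to $0$.
\end{enumerate}
\end{thm}
\begin{pf}
By \citep{BW}, for $k\geq3$ and any acute radius, $\mathbb{S}^k$ can be covered by closed caps of that radius with no point covered more than $400k\ln k$ times. Apply this to the equator $\{x_1=0\}$, with a radius slightly less than $\theta$. We obtain finitely many cones of half-angle $\theta$, with axes on the equator, that cover it. The fractions of the equator that they cover add up to at most $800n\ln n$. We call this family a {\it wall}.

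On the parallel $\{x_1=\sin\phi\}$, each of these cones cuts out either nothing or a cap of angular radius $\theta'$, where $\cos\theta'=\cos\theta/\cos\phi$. Then
\begin{equation*}
\frac{\sin^2\theta'}{\sin^2\theta}=1-\frac{\tan^2\phi}{\tan^2\theta}\leq\exp\Big(-\frac{x_1^2}{\tan^2\theta}\Big).
\end{equation*}
The measure of a cap of radius $\theta$ in $\mathbb{S}^{n-1}$ is proportional to $\int_0^{\sin\theta}r^{n-2}(1-r^2)^{-1/2}\mathrm{d}r$. So the ratio of the measures of the two caps is at most $(\sin\theta'/\sin\theta)^{n-1}$, and the wall covers at most the fraction
\begin{equation}\label{eq:wall}
800\,n\ln n\,\exp\Big(-\frac{(n-1)x_1^2}{2\tan^2\theta}\Big)
\end{equation}
of the parallel.

Let $\tan^2\theta\leq1/2$, and take one wall. The free space misses the equator and is symmetric about it, so no component contains more than half of its volume. The fraction \eqref{eq:wall} is at most $1/2$ when $(n-1)x_1^2\geq2\alpha\ln(1600n\ln n)$. The density of $x_1$ is at least $c\sqrt n(1-x_1^2)^{(n-2)/2}$, so this region has measure at least $n^{-\alpha-o(1)}$. This proves item (1) for such $\theta$.

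Let $\tan^2\theta>1/2$. Two cones of half-angle $\pi/2-1/n$ reduce the free space to the band $|x_1|\leq\sin(1/n)$. Write
\begin{equation*}
x=\Big(\sqrt{1-x_2^2}\,\sin\phi,\ x_2,\ \sqrt{1-x_2^2}\,\cos\phi\;x'\Big),
\end{equation*}
with $|\phi|\leq\pi/2$ and $x'\in\mathbb{S}^{n-2}$. Consider the cones of half-angle $\theta$ with axes $a=(\sin\phi_0,0,\cos\phi_0\,a')$, where $\phi_0:=\theta-2/n$ and $a'\in\mathbb{S}^{n-2}$. We have
\begin{equation*}
\max_{a'}\ a^\top x=\sqrt{1-x_2^2}\,\cos(\phi_0-\phi).
\end{equation*}
This exceeds $\cos\theta$ on the compact part of the band where $x_2=0$. So finitely many of these cones cover that part, and we add them to the family. The free space now misses the hyperplane $x_2=0$ and is symmetric about it. For $|\phi|\leq1/n$ we have $\cos(\phi_0-\phi)\leq(1+3n^{-1}\tan\theta)\cos\theta$. Hence all points with $|\phi|\leq1/n$ and $nx_2^2\geq6\tan\theta$ are free. Since $\phi$ and $x_2$ are independent under $\sigma$, we get $\sigma(\cM)\geq c/\sqrt n$, with $c$ depending on $\theta$. This completes item (1).

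For item (2), the fraction \eqref{eq:wall} is at most $1/n$ when $nx_1^2\geq6\tan^2\theta\,\ln n$ and $n$ is large. So a wall has measure at most $m_n:=1/n+C\tan\theta\sqrt{\ln n}$, which tends to $0$. Put a wall on each of the first $k:=\lfloor m_n^{-1/2}\rfloor$ coordinate hyperplanes. Then $\sigma(\cM)\geq1-km_n\to1$, and each component has measure at most $2^{-k}$.
\end{pf}

Theorems \ref{thm:main} and \ref{thm:sharp} give two thresholds. In both statements Assumption \ref{ass} holds, and the failure rate of our control law is averaged over the waypoint $w$.
\begin{cor}[critical free volume]\label{cor:volume}
Fix $\theta$ and $s>0$, and consider the families with $\sigma(\cM)\geq n^{-s}$. If $s<\alpha$, the failure rate of \eqref{eq:f}, \eqref{eq:v}, with a suitable constant $\eta$, tends to $0$ as $n\to\infty$, uniformly over these families. If $s>\alpha$, then for all large $n$ one of these families forces a failure rate of at least $1/2$ on every control law.
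\end{cor}
\begin{cor}[critical half-angle]\label{cor:angle}
Fix $p\in(0,1)$, let $\theta=\theta(n)$, and consider the families with $\sigma(\cM)\geq p$. If $\theta\sqrt{\ln n}\to\infty$, the failure rate of \eqref{eq:f}, \eqref{eq:v}, with a suitable constant $\eta$, tends to $0$ uniformly over these families. If $\theta\sqrt{\ln n}\to0$, there are such families on which the failure rate of every control law tends to $1$.
\end{cor}

\begin{remark}
Theorem~\ref{thm:transfer} holds in every dimension. Theorem~\ref{thm:main} is informative only for large $n$. Its constants have not been optimized, and it gives no useful bound for $n=2,3$. It bounds the speed and the convergence time independently of $N$, but not the Lipschitz constant of the feedback or the cost of evaluating it, which grows with the number of nearby cones.
\end{remark}

\section{Example}\label{section:example}
Take first the spherical pendulum $\dot x=x\times u$ on $\mathbb{S}^2$ with two overlapping cones. The control law is $u=f(x)\times x$. The polytope $\mathcal{Q}$ lies in the plane of the two axes and meets the sphere only within the short arc from $a_1$ to $a_2$. Let $x_0,x_d\in\cM_h$ with $x_0\neq-x_d$, and use the geodesic law $v(z)=P_zx_d$. By Theorem~\ref{thm:transfer}, the pair is served whenever the short arc from $x_0$ to $x_d$ misses the arc from $a_1$ to $a_2$, however deeply it cuts through the cones themselves.

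Next let $n$ be large and $\theta_i=\pi/4$, so that $\alpha=1/2$. One cone has measure $m_n\leq C2^{-n/2}/\sqrt n$. For any placement of $N=\lfloor1/(2m_n)\rfloor$ cones we have $\sigma(\cM)\geq1/2$, and Theorem~\ref{thm:main} gives a mean failure rate of at most $Cn^{-c}$. These constraints are far from inactive. A cone with a uniformly random axis meets a given great circle with probability $2^{-(n-1)/2}$, so for random axes a fixed quarter circle crosses at least $c\sqrt n$ cones on average.

Finally, only the volume of the union of the cones matters. Take the $2^d$ axes $(\pm1,\dots,\pm1)/\sqrt d$ and $\cos\theta_i=\sqrt{2/\pi}$, so that $\theta_i\approx37^\circ$ and $\alpha=1/2$. The measures of these cones have an exponentially large sum. Yet their free space is $\{x:\sum_j|x_j|\leq\sqrt{2d/\pi}\}$, whose measure tends to $1/2$ by the central limit theorem. By Corollary~\ref{cor:volume}, an adversary may add any number of further cones of at least this half-angle. As long as a fraction $n^{-0.49}$ of the sphere stays free, the mean failure rate still tends to zero.

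\end{document}
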